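# Exchanging Source Labels for Target Labels in Bounded-Kernel Exponential Families with Arbitrary Label Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, pseudo-labels are known to be adequate for choosing among predictors, with guarantees expressed through an effective sample size $n_{\rm eff}$. We show that $n_{\rm eff}$ is, up to constants, the number of target labels that can be manufactured for any purpose. The setting is a well-specified conditional exponential family with a bounded kernel, an arbitrary label space, and a parameter in a Hilbert ball of known radius $R$. Scalar kernel GLMs such as Gaussian and Poisson regression are also covered. Without knowing either covariate distribution, we label $N\le c\delta^4n_{\rm eff}$ i.i.d. target points so that the result is within total variation $\delta$ of a truly labeled sample. When $N/n_{\rm eff}\to\infty$, the error of every method tends to one. The constants depend only on $R$ and, for scalar GLMs, on the base measure. There are no logarithmic factors and no conditions on spectrum, eigenfunctions or overlap. For fixed, known covariate distributions and feature maps with relatively compact range, we also find the exact asymptotic number of target labels per source label: it is the smallest ratio of source to target Fisher information.

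## 1. Introduction

Hold-out validation, hypothesis tests and prediction sets all require labeled data from the population of interest. Under *covariate shift* (Shimodaira, 2000) such data are missing. Labels are available for a source population, the target population supplies only covariates, and the two share the conditional law of the label. Importance weighting (Sugiyama et al., 2007) needs a density ratio, which may be hard to estimate or may not exist. Pseudo-labeling instead fills in the missing labels from the source data.

Wang (2026) proved that pseudo-labels select a good kernel ridge regressor for the target. His bound adapts to the shift through an effective sample size $n_{\rm eff}$, and it matches the minimax rate of Ma et al. (2023) up to logarithms. Weill & Wang (2026a,b) extended this to kernel GLMs, assuming bounded eigenfunctions, eigenvalues of order at most $j^{-2}$, and nested supports. These works suggest that $n$ source labels are worth $n_{\rm eff}$ target labels. They establish it for one task and one loss, up to logarithmic factors.

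We ask whether the statement is literally true. Can source labels be turned into $n_{\rm eff}$ target labels that nobody can tell from real ones, even knowing the true parameter? For well-specified exponential families with a bounded kernel and a bounded parameter, we prove two results.

- **The order, at every sample size.** At any fixed accuracy, the number of labels that can be produced is of order $n_{\rm eff}$ (Theorem 4.1). This holds for every pair of covariate distributions, including mutually singular ones. The label space is arbitrary, the constants do not depend on its size, and source and target may carry different kinds of labels.
- **The constant.** For fixed models whose feature maps have relatively compact range, the asymptotic exchange rate equals the smallest ratio of Fisher informations (Theorem 4.2). Every continuous kernel on a compact space qualifies.

In the language of Blackwell (1953) and Le Cam (1964), these are comparison theorems for statistical experiments. Hansen & Torgersen (1974) showed that fixed-design Gaussian linear models with known variance are ordered by their information matrices. Our results are dimension-free analogues for non-Gaussian labels and random designs. The closest nonparametric results concern asymptotic equivalence (Nussbaum, 1996; Grama & Nussbaum, 1998; Brown et al., 2002; Reiß, 2008; Jirak et al., 2026). They match experiments at equal sample sizes, which we do not, but they need smoothness classes and regular designs. Sample amplification (Axelrod et al., 2020, 2022) uses our notion of indistinguishability to enlarge a sample from one distribution. Lou et al. (2024) construct reductions between models with a single observation.

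## 2. Unsupervised domain adaptation setup

### 2.1. Kernel exponential families under covariate shift

Let $\mathbb H$ be a separable Hilbert space. A *model* consists of standard Borel spaces $\mathcal X,\mathcal Y$, a probability kernel $\nu(dy\mid x)$ and a feature map $\Phi:\mathcal X\times\mathcal Y\to\mathbb H$. Labels follow
$$p_\theta(dy\mid x)\propto \exp\langle\theta,\Phi(x,y)\rangle\,\nu(dy\mid x).$$
The source has model $(\nu,\Phi)$ and covariate law $\mathcal P$. The target has model $(\nu_0,\Phi_0)$ and covariate law $\mathcal Q$. Both models are known, and they share the unknown $\theta$. Covariate shift is the case of equal models.

**Assumption 2.1.** *We have $\|\theta\|\le R$ for a known $R>0$, and each of the two models is of one of the following types.*

- *Type A (arbitrary labels): $\|\Phi(x,y)\|\le1$.*
- *Type B (scalar GLM): $\Phi(x,y)=y\phi(x)$ with $\|\phi(x)\|\le1$. Here $\nu$ is a fixed non-degenerate law on $\mathbb R$ with all exponential moments finite.*

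Type A includes logistic and multiclass regression, structured prediction, and kernel conditional density models (Arbel & Gretton, 2018), each with a bounded kernel. Type B includes Gaussian and Poisson regression.

The source Fisher operator is $\Sigma(\theta)=\mathbb E_{x\sim\mathcal P}\operatorname{Cov}_\theta(\Phi(x,y)\mid x)$, and $\Sigma_0(\theta)$ is its target counterpart. Write $\Sigma=\Sigma(0)$ and $\Sigma_0=\Sigma_0(0)$, and define
$$n_{\rm eff}=\sup\{t\ge0:\ t\Sigma_0\preceq n\Sigma+I\}.$$
For a scalar GLM, $\min\{n,n_{\rm eff}\}$ is the effective sample size of Weill & Wang (2026a), up to constants.

### 2.2. The label synthesis problem

An *imputer* $T$ is a randomized map that does not depend on $\theta$. It receives $n$ i.i.d. labeled source points and independent target covariates $x_{01},\dots,x_{0N}\sim\mathcal Q$, and it returns labels $\tilde y_{01},\dots,\tilde y_{0N}$. Its error is
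$$\operatorname{err}(T)=\sup_{\|\theta\|\le R}\operatorname{TV}\Big(\mathcal L\big((x_{0j},\tilde y_{0j})_{j\le N}\big),\ \mathcal L\big((x_{0j},y_{0j})_{j\le N}\big)\Big),$$
where the $y_{0j}$ are real target labels and $\mathcal L$ denotes a law. The first law includes the randomness of the source data.

## 3. Pseudo-labeling by prediction and deletion

Labels drawn independently from a fitted model all share its estimation error. Our imputer avoids this by passing through Gaussian measurements $\mathcal N(\Psi\theta,I)$ of linear maps $\Psi$. One can apply any contraction to such measurements and then restore the lost noise exactly. The construction has three ingredients.

**Prediction and deletion.** Suppose we hold measurements $z_k$ of $X_k\theta$ and want measurements of $\Psi_k\theta$. Starting from $s_0=0$ and $A_0=\mu I$, we run
$$\begin{aligned}
o_k&=\Psi_kA_{k-1}^{-1}s_{k-1},\qquad s_k=s_{k-1}+X_k^\top z_k-\Psi_k^\top o_k,\\
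A_k&=\max\{A_{k-1}+X_k^\top X_k-\Psi_k^\top\Psi_k,\ \mu\},
\end{aligned}\tag{3.1}$$
where the maximum acts on eigenvalues. This is online ridge regression in which each predicted point is deleted as though it had been a training point. Deletion makes $z\mapsto o$ a contraction. The total squared bias stays bounded as the samples grow.

**Exact sampling.** A Gaussian measurement with a suitably random precision can be converted *exactly* into a draw from a smooth family. Hence no error accumulates over the $N$ points.

**Growth.** When the signal is weak, one label and one Gaussian measurement can be merged exactly into a more precise measurement. Merging and (3.1) together enlarge a Gaussian sample by a constant factor, while shrinking its distance to exact Gaussianity by a constant factor. Iterating from pure noise therefore leaves a bounded error.

The imputer proceeds as follows.

1. Reduce each source label to a bit by contrasting it with a fake label. Thin the bits so that their log-odds are small and lie in a second kernel space.
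2. Grow a Gaussian sample of these log-odds, and convert it into a Gaussian sample for $\theta$.
3. Move this sample to the target with (3.1), and draw the labels by exact sampling.

Several devices are borrowed. The contrast in step 1 is ranking-based noise-contrastive estimation (Ma & Collins, 2018). The thinning is a form of case-control sampling (Prentice & Pyke, 1979), and the second kernel is that of Shalev-Shwartz et al. (2011). Our exact sampler is a Gaussian relative of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005) and randomized telescoping (Rhee & Glynn, 2015). The update of $A_k$ is an operator version of the recursion of Lindley (1952). We analyze it with an inverse potential, in the spirit of Batson et al. (2012).

## 4. How many target labels the source can supply

**Theorem 4.1** (Order of the exchange). *Let Assumption 2.1 hold. There are $c,C>0$, depending only on $R$ and on the base measures of any type B models, such that the following hold for all $n,N\ge1$.*

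1. *For each $\delta\in(0,1)$ there is an imputer $T$, not depending on $\mathcal P$ or $\mathcal Q$, with $\operatorname{err}(T)\le\delta$ whenever $N\le c\,\delta^4n_{\rm eff}$.*
2. *Every imputer, even one that knows $\mathcal P$ and $\mathcal Q$, has $\operatorname{err}(T)\ge1-C(n_{\rm eff}/N)^{1/3}$.*

Appendix E contains the proof. The two bounds hold for each individual pair of models and distributions. With $R$ and the type B base measures fixed, the best error tends to zero when $N/n_{\rm eff}\to0$ and to one when $N/n_{\rm eff}\to\infty$, however the kernels, label spaces and distributions vary.

To state the exact constant, define
$$r^*=\sup\{r\ge0:\ r\Sigma_0(\theta)\preceq\Sigma(\theta)\ \text{ for all }\|\theta\|\le R\}.$$

**Theorem 4.2** (Exact exchange rate). *Fix $R$, $\mathcal P$, $\mathcal Q$ and two type A models whose feature maps have relatively compact range. Let $N=\lfloor rn\rfloor$ with $r>0$, and allow imputers to know $\mathcal P$ and $\mathcal Q$. As $n\to\infty$,*
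$$\inf_T\operatorname{err}(T)\to0\quad\text{if }r<r^*,\qquad\qquad\liminf_n\,\inf_T\operatorname{err}(T)>0\quad\text{if }r>r^*.$$

Appendix F contains the proof. It rests on the following uniform statement for weak signals, which needs no compactness.

**Proposition 4.3.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For any two type A models and any $n,N\ge C_\gamma$ with $N\Sigma_0\preceq(1-\gamma)n\Sigma$, some imputer has total variation error at most $C_\gamma\|\theta\|$ at every $\theta$.*

## 5. Examples of application

Throughout this section Assumption 2.1 holds, $N\le c\delta^4n_{\rm eff}$, and the labels come from Theorem 4.1. Any further data, such as a second source fold, are independent of the imputer's input. Every procedure applied to those data and the pseudo-labeled sample then has an output law within $\delta$ of its law under real labels.

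### 5.1. Model selection with a general loss

Take $m$ candidates trained on a second fold, and condition on them. Let $Z_j(x,y)$ be the loss of candidate $j$ minus that of a benchmark, and let $\mathcal R_j=\mathbb EZ_j$ on the target.

**Corollary 5.1.** *Suppose $|Z_j|\le b$ and $\mathbb EZ_j^2\le b\mathcal R_j$ for all $j$. Let $\hat j$ minimize the average loss on the pseudo-labeled sample. With probability at least $1-2\delta$, for all $\epsilon\in(0,1]$,*
$$\mathcal R_{\hat j}\le(1+\epsilon)\min_j\mathcal R_j+\frac{9b\log(2m/\delta)}{\epsilon N}.$$

*Proof.* With real labels, Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every empirical mean of $Z_j$ is within $\epsilon\mathcal R_j/3+3b\log(2m/\delta)/(\epsilon N)$ of $\mathcal R_j$. Rearranging gives the bound. Pseudo-labels change its probability by at most $\delta$. ∎

The hypotheses hold for the logistic loss with bounded candidates and the true model as benchmark. With $n_0$ target covariates, the best choice of $N$ gives an overhead of order $(1/n_{\rm eff}+1/n_0)\log(2m)$ at fixed $\delta$. This is the overhead of Weill & Wang (2026a), without their spectral and support assumptions and without powers of $\log n$.

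### 5.2. Inference under a singular shift

A level-$\alpha$ test run on the pseudo-labels has level at most $\alpha+\delta$. Confidence sets and prediction sets lose at most $\delta$ of their coverage. For the first-order Sobolev kernel with $\mathcal P$ uniform on $[0,1]$ and $\mathcal Q$ a point mass at $1/2$, one has $n_{\rm eff}\asymp\sqrt n$ (Wang, 2026). So order $\sqrt n$ labels can be simulated at a point that the source never visits.

### 5.3. Changing the kind of label

Take a type A target, and let the source consist of pairwise preferences. A source covariate is $(x,y,y')$, with $x\sim\mathcal Q$ and $y,y'$ drawn independently from $\nu_0(\cdot\mid x)$. Its label $b=\pm1$ has uniform base law and feature $b(\Phi_0(x,y)-\Phi_0(x,y'))/2$. Then $\Sigma=\Sigma_0/2$, so $n$ preferences yield order $n$ labels from $p_\theta(\cdot\mid x)$, whatever the size of the label space. Likewise, logistic, Poisson and Gaussian regression with a common bounded kernel and covariate law simulate one another at a constant cost in sample size.

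## 6. Conclusion

In well-specified exponential families with bounded kernel and parameter, Fisher information determines how many target labels a source sample can supply. Our imputer is a theoretical construction with large constants. Its cost is polynomial in $1/\delta$, and the user must choose $N$. The ridge imputer of Weill & Wang (2026a) has none of these drawbacks when the goal is model selection and its assumptions hold. Finding the optimal dependence on $\delta$ and $R$, and choosing $N$ from the data, remain open.

# Appendices

**Notations.** The constants $c,C>0$ may change between occurrences. We write $X^\top$ for an adjoint, and $\mathbf X$ for the stacked map $\theta\mapsto(X_i\theta)_i$. A *measurement of $u$ with precision $m$* is a draw from $\mathcal N(\sqrt m\,u,I)$. By sufficiency, independent measurements of $u$ can be pooled and redivided exactly, keeping the total precision. No conversion below uses the unknown parameter.

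## A. Preliminaries

### A.1. Normalization

Subtracting $\int\Phi(x,y)\nu(dy\mid x)$ from $\Phi$ changes neither the label law nor the Fisher operators. For $\kappa\ge1$, replacing $(\Phi,\Phi_0,\theta)$ by $(\Phi/\kappa,\Phi_0/\kappa,\kappa\theta)$ multiplies $R$ by $\kappa$ and $n_{\rm eff}$ by a factor in $[1,\kappa^2]$. We may therefore assume the following.

- Both feature maps are centered under their base measures, and type A features have norm at most $1$.
- For a type B source, $\|\Phi(x,y)\|\le1$ for all $y$ in a bounded interval $Y$ on which $\nu$ is non-degenerate.

For $\|\theta\|\le R$ we then have
$$c\Sigma\preceq\Sigma(\theta)\preceq\mathbb E_\theta[\Phi\otimes\Phi]\preceq C\Sigma,\tag{A.1}$$
and likewise for the target. In type A this holds because $dp_\theta/d\nu\in[e^{-2R},e^{2R}]$. In type B it holds because the variance and second moment of $y$ are positive and continuous in the natural parameter.

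### A.2. Gaussian samples

A *design* is a random bounded linear map from $\mathbb H$ to a Euclidean space, whose dimension may be random. Let $X_1,\dots,X_k$ be i.i.d. designs, measurable for a $\sigma$-field $\mathcal G$. We call $(X_i,z_i)_{i\le k}$ a *Gaussian sample with error $D$* given $\mathcal G$ if
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(z\mid\mathcal G)\,\|\,\mathcal N(\mathbf X\theta,I)\big)\le D.$$
Its *information* is $\mathcal I=k\,\mathbb EX^\top X$. By default $\mathcal G$ is generated by the designs. It may be enlarged by anything independent of the sample.

We repeatedly use the following form of data processing. If a Markov kernel is applied to $z$ and to $\mathcal G$-measurable variables, the result has divergence at most $D$ from what exact measurements would give.

**Lemma A.1.** *Let $\mathrm{KL}(\mathcal L(z)\|\mathcal N(u,I))=D$, and let $W$ be a matrix with $\|W\|^2\le\rho$, where $\rho\in(0,1]$. Put $z'=Wz+(I-WW^\top)^{1/2}g$, with $g$ independent and standard Gaussian. For every $v$,*
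$$\mathrm{KL}(\mathcal L(z')\|\mathcal N(v,I))^{1/2}\le\sqrt{\rho D}+\|Wu-v\|/\sqrt2.$$

*Proof.* Let $g'$ be independent and standard Gaussian. By entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), the divergence of $\sqrt\rho\,z+\sqrt{1-\rho}\,g'$ from $\mathcal N(\sqrt\rho\,u,I)$ is at most $\rho D$. Apply the contraction $W/\sqrt\rho$ and add noise of covariance $I-WW^\top/\rho$. The result has the law of $z'$, so $d:=\mathrm{KL}(\mathcal L(z')\|\mathcal N(Wu,I))\le\rho D$.

The divergence from $\mathcal N(v,I)$ equals
$$d+\langle\mathbb Ez'-Wu,\,Wu-v\rangle+\tfrac12\|Wu-v\|^2.$$
The variational formula for KL, applied to linear functions, gives $\|\mathbb Ez'-Wu\|^2\le2d$. The claim follows. ∎

### A.3. Reduction to finitely many labels

A *standard family* consists of a positive probability vector $\pi$ and vectors $\xi_j\in\mathbb R^d$ with mean zero and identity covariance under $\pi$. Its members are $\pi^t_j=\pi_je^{\langle t,\xi_j\rangle-a(t)}$, where $a$ is the log-partition function.

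**Lemma A.2.** *Let the source be of type A and let $K\ge2$. Each source point can be converted into a pair $(X,J)$ with $\|X\|\le1$ and $J\mid X\sim\pi^{X\theta}$, for a standard family depending only on $K$. Moreover,*
$$\mathbb EX^\top X\succeq e^{-2\|\theta\|}(1-1/K)\Sigma.$$
*For type B the same holds with $K=2$ and the lower bound $c\Sigma$. When $K=2$, $\pi$ is uniform and $\xi=\pm1$.*

*Proof.* Given $(x,y)$, draw $K-1$ labels from $\nu(\cdot\mid x)$ and insert $y$ at a uniform position $J$. Call the list $y_1,\dots,y_K$ and put $f_j=\langle\theta,\Phi(x,y_j)\rangle$. Given $x$ and the list, $\mathbb P(J=j)\propto e^{f_j}$.

Let $\Pi$ project $\mathbb R^K$ onto the vectors with zero sum. In that subspace, take $\pi$ uniform, $\xi_j=\sqrt K\,\Pi e_j$ and $X\theta=K^{-1/2}\Pi(f_j)_j$. This is a standard family, $J\mid X\sim\pi^{X\theta}$, and $\|X\|\le1$. If the list had law $\nu^{\otimes K}$, we would have $\mathbb EX^\top X=(1-1/K)\Sigma$. Its actual density with respect to that law is $K^{-1}\sum_j(dp_\theta/d\nu)(y_j)\ge e^{-2\|\theta\|}$.

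For type B, output $X=0$ and a fresh uniform $J$ unless both labels lie in $Y$. On $Y^2$ the density is at least $c$, and $\int_{Y^2}(y_1-y_2)^2d\nu^{\otimes2}>0$. ∎

### A.4. Proof structure

Appendix B analyzes recursion (3.1), and Appendix C builds the exact samplers. Appendix D combines them to turn labels into a Gaussian sample. Appendices E and F prove the main results.

## B. Moving Gaussian measurements between random designs

**Lemma B.1.** *Let $(X_i)_{i\le n}$ and $(\Psi_j)_{j\le N}$ be two independent i.i.d. sequences of designs with squared norms at most $m$, where $m\ge1$. Put $\bar F=\mathbb EX^\top X$ and $\bar B=\mathbb E\Psi^\top\Psi$. Suppose $N\bar B\preceq\ell(n\bar F+I)$, where $0\le\ell\le1-\gamma$ and $\gamma\in(0,1)$.*

*There is a matrix $W$, built from the designs, $m$, $\gamma$ and independent randomness, such that $\|W\|\le1$ and, for every $\theta$,*
$$\mathbb E\|W\mathbf X\theta-\boldsymbol\Psi\theta\|^2\le102\,\ell m\|\theta\|^2/\gamma.$$
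*The rows of $W$ belonging to $j$ vanish when $\Psi_j=0$.*

*Proof.* First let $n=N$. Run (3.1) with $\mu=8m/\gamma$, and let $W$ be the linear map $z\mapsto o$. At step $k$ write
$$A=A_{k-1},\quad F=X_k^\top X_k,\quad B=\Psi_k^\top\Psi_k,\quad A^\circ=A+F-B,\quad\Delta_k=(\mu I-A^\circ)_+.$$
Thus $A\succeq\mu I$, $A-B\succeq(\mu-m)I$ and $A_k=A^\circ+\Delta_k$.

*Step 1: contraction.* Define the energy
$$\mathcal E(s,A)=\langle s,A^{-1}s\rangle=\sup_w\{2\langle s,w\rangle-\langle w,Aw\rangle\}.$$
The supremum shows that $\mathcal E$ decreases in $A$, and that for any bounded operator $X$,
$$\mathcal E(s+X^\top z,\,A+X^\top X)\le\mathcal E(s,A)+\|z\|^2.\tag{B.1}$$
With $u=A^{-1}s_{k-1}$ we have $s_{k-1}-\Psi_k^\top o_k=(A-B)u$. Hence
$$\mathcal E(s_{k-1}-\Psi_k^\top o_k,\,A-B)=\mathcal E(s_{k-1},A)-\|o_k\|^2.$$
It follows that $\mathcal E(s_k,A_k)\le\mathcal E(s_{k-1},A_{k-1})+\|z_k\|^2-\|o_k\|^2$. Summing gives $\|W\|\le1$.

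*Step 2: the total correction is bounded.* Put $\tilde F=A^{-1/2}FA^{-1/2}$, $\tilde B=A^{-1/2}BA^{-1/2}$ and $H=\tilde F-\tilde B$. All three have norm at most $\gamma/8$. Therefore $(I+H)^{-1}\preceq I-H+2H^2$, and
$$H^2\preceq2\tilde F^2+2\tilde B^2\preceq\tfrac\gamma4(\tilde F+\tilde B).$$
This gives
$$(A^\circ)^{-1}-A^{-1}\preceq A^{-1}\big[(1+\gamma/2)B-(1-\gamma/2)F\big]A^{-1}.$$
Since $(1+\gamma/2)\ell\le1-\gamma/2$, the right side has conditional mean at most $I/(n\mu^2)$ given the past. Functional calculus gives $(A^\circ)^{-1}-A_k^{-1}\succeq\Delta_k/\mu^2$. Summing over $k$, and using $A_0^{-1}=I/\mu$ and $A_n^{-1}\succeq0$, we obtain
$$\mathbb E\sum_k\Delta_k\preceq(\mu+1)I.\tag{B.2}$$

*Step 3: bias.* Take $z_k=X_k\theta$. Put $e_k=A_k\theta-s_k$ and $b_k=A_{k-1}^{-1}e_{k-1}$. The vector $b_k$ depends only on the past, and
$$\Psi_k\theta-o_k=\Psi_kb_k,\qquad e_k=A^\circ b_k-Fb_k+\Delta_k\theta.$$
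Apply (B.1) with $X=\Delta_k^{1/2}$ and expand:
$$\begin{aligned}
\mathcal E(e_k,A_k)&\le\langle b_k,A^\circ b_k\rangle-2\langle b_k,Fb_k\rangle+\langle Fb_k,(A^\circ)^{-1}Fb_k\rangle+\langle\theta,\Delta_k\theta\rangle\\
&\le\mathcal E(e_{k-1},A_{k-1})-\tfrac12\langle b_k,Fb_k\rangle+\langle\theta,\Delta_k\theta\rangle.
\end{aligned}$$
The last line uses $F(A^\circ)^{-1}F\preceq\frac m{\mu-m}F\preceq F/2$.

Initially $\mathcal E(e_0,A_0)=\mu\|\theta\|^2$. By (B.2), every $\mathcal E(e_k,A_k)$ has mean at most $3\mu\|\theta\|^2$, and
$$\sum_k\mathbb E\langle b_k,\bar Fb_k\rangle\le6\mu\|\theta\|^2,\qquad\mathbb E\|b_k\|^2\le3\|\theta\|^2.$$
Since $\bar B\preceq\ell(\bar F+I/n)$,
$$\sum_k\mathbb E\|\Psi_kb_k\|^2\le\ell(6\mu+3)\|\theta\|^2\le51\,\ell m\|\theta\|^2/\gamma.$$

*Step 4: unequal sizes.* We pad the shorter sequence with zero maps.

- If $n<N$, place the $X_i$ in order at the successes of $N$ Bernoulli$(n/N)$ trials, conditioned on at most $n$ successes.
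- If $N<n$, place the $\Psi_j$ at the first $N$ successes of $n$ Bernoulli$(N/n)$ trials, conditioned on at least $N$ successes.

Without the conditioning, and with extra independent copies placed at surplus successes, the padded sequences are i.i.d. and satisfy the hypothesis with equal sizes. Surplus copies of $\Psi$ come after the real ones and do not affect their outputs. A binomial law with integer mean has that mean as a median (Kaas & Buhrman, 1980). So the conditioning event has probability at least $1/2$, and the expected squared bias at most doubles. ∎

A *request* is a design $\Psi$ together with a random size $S\ge0$ such that, for some fixed operator $\Gamma$,
$$\|\Psi\|^2\le S,\qquad0<\mathbb ES^3<\infty,\qquad\mathbb E[\Psi^\top\Psi\mid S]\preceq S\,\Gamma.$$
The *cost* of $N$ i.i.d. requests is $N(\mathbb ES)\Gamma$.

**Proposition B.2.** *Take a Gaussian sample with $\|X\|\le b$, information $\mathcal I$ and error $D$ given $\mathcal G$. Take i.i.d. $\mathcal G$-measurable requests, independent of its designs, with cost at most $\ell\rho(\mathcal I+I)$. Here $\rho\in(0,1]$, $\gamma\in(0,1)$ and $\ell\le1-\gamma$.*

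*Then we can produce a Gaussian sample with designs $\Psi_j$ and error $D'$ given $\mathcal G$, where*
$$\sqrt{D'}\le\sqrt{\rho D}+C\sqrt\ell\,\|\theta\|.$$
*The constant depends only on $b$, $\gamma$ and the law of $S$. Besides the data, the construction uses only these quantities and $\rho$.*

*Proof.* Let $E_0=\{S\le1\}$ and $E_l=\{2^{l-1}<S\le2^l\}$ for $l\ge1$. Put
$$\alpha_l=\mathbb E[S\mathbf 1_{E_l}]/\mathbb ES,\qquad w_l=(1-\gamma/2)\alpha_l+\gamma2^{-l-2}.$$
Then $\sum_lw_l=1$. Apply Lemma B.1 to the designs $\Psi\mathbf 1_{E_l}/\sqrt{\rho w_l}$, with
$$\ell_l=\ell\alpha_l/w_l\le1-\gamma/2,\qquad m_l=(1+b^2)2^l/(\rho w_l).$$
The resulting matrices $W_l$ have disjoint sets of nonzero rows. Hence $W=\sum_l\sqrt{\rho w_l}\,W_l$ satisfies $\|W\|^2\le\rho$, and
$$\mathbb E\|W\mathbf X\theta-\boldsymbol\Psi\theta\|^2\le C\ell\|\theta\|^2\sum_l2^l\alpha_l/w_l\le C\ell\|\theta\|^2\sum_l4^l\alpha_l.$$
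The last sum is finite because $\mathbb ES^3<\infty$. Apply Lemma A.1 given $\mathcal G$ and $W$, then use Minkowski's inequality. By convexity, averaging over the auxiliary randomness in $W$ cannot increase the divergence. ∎

## C. Exact sampling from Gaussian measurements

**Lemma C.1.** *Let $(q_u)_{u\in\mathbb R^d}$ be probability densities with respect to a common $\sigma$-finite measure. Suppose $u\mapsto q_u(y)$ is smooth with bounded derivatives for each $y$. With $\triangle$ the Laplacian in $u$, put*
$$\underline q=\inf_uq_u,\qquad\bar q=\max_{0\le j\le4}\sup_u|\triangle^jq_u|.$$
*Suppose $\underline q>0$ and $\int\bar q^4/\underline q^3\le B$. Then there is a random $M\ge1$, whose law does not depend on $u$, with $\mathbb EM^3\le C(B)$ and the following property. One Markov kernel converts $M$ and a measurement of $u$ with precision $M$ into an exact draw from $q_u$, for every $u$.*

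*Proof.* Let $m_k=4^km_0$ with $m_0\ge1$. Let $k(y)$ be the least $k\ge0$ with $m_k\ge2^{21}\bar q(y)/\underline q(y)$. Put
$$\tau=\int_{k(y)>0}\bar q,\qquad\beta=\int_{k(y)=0}\underline q.$$
Markov's inequality gives $\tau\le2^{63}B/m_0^3$. Hölder's inequality gives $1\le\int\bar q\le B^{1/4}(\int\underline q)^{3/4}$, so $\beta\ge B^{-1/3}-\tau$. Choose $m_0=m_0(B)$ so that $\beta>0$ and $\tau\le\beta/8$.

*A nonnegative series.* Let $P_k$ be convolution in $u$ with $\mathcal N(0,I/m_k)$. These operators commute with each other and with $\triangle$, and
$$\|(I-P_k)f\|_\infty\le\min\{2\|f\|_\infty,\ \|\triangle f\|_\infty/m_k\}.$$
Fix $y$ and write $\kappa=k(y)$. Define $r_0(u)=q_u(y)$ and $r_{j+1}=(I-P_{\kappa+j})r_j$. Use the Laplacian bound on the last $\min\{j,4\}$ factors and the bound $2$ on the others. For $1\le j\le3$ this gives $\|r_j\|_\infty\le\bar q/m_\kappa$. For $j\ge4$ it gives $\|r_j\|_\infty\le2^{j-4}4^{10-4j}\bar q/m_\kappa^4$. In both cases,
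$$\|r_j\|_\infty\le2^{21}128^{-j}\bar q/m_\kappa\le128^{-j}\underline q.$$

Set $g_k=0$ for $k<\kappa$, and
$$g_\kappa=r_0-\underline q/127,\qquad g_{\kappa+j}=r_j+128^{-j}\underline q\quad(j\ge1).$$
These functions of $(u,y)$ are nonnegative. Since $P_{\kappa+j}r_j=r_j-r_{j+1}$, we have $\sum_kP_kg_k=q$.

*Equalizing the masses.* Let $v_k(u)=\int g_k(u,\cdot)$, so that $\sum_kP_kv_k=1$. Put $w_k=\int\sup_ug_k$ for $k\ge1$. Then
$$\sum_{k\ge1}w_k\le2\beta/127+2\tau\le\beta/2.$$
Put $w_0=1-\sum_{k\ge1}w_k$ and
$$\tilde g_k(u,y)=g_k(u,y)+(w_k-v_k(u))\,\underline q(y)\mathbf 1\{k(y)=0\}/\beta.$$
For $k\ge1$ this is clearly nonnegative. For $k=0$ it is nonnegative because $w_0-v_0\ge-\beta/2$, while $g_0\ge\frac{126}{127}\underline q$ on $\{k(y)=0\}$. Moreover $\int\tilde g_k(u,\cdot)=w_k$ and $\sum_kP_k\tilde g_k=q$.

*The sampler.* Take $M=m_k$ with probability $w_k$. Given the measurement $z$, draw from the density $\tilde g_k(z/\sqrt{m_k},\cdot)/w_k$. The output has density $\sum_kP_k\tilde g_k(u,\cdot)=q_u$. Finally $m_{k(y)}\le(m_0+2^{23})\bar q/\underline q$, so
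$$\mathbb EM^3\le m_0^3+3\int\bar q\,m_{k(y)}^3\le C(B).\qquad∎$$

We record two cases, with $u$ in a compact interval. The first is a coin whose success probability is a smooth function of $u$ with values in $(0,1)$. We extend that function smoothly to $\mathbb R$, keeping it constant outside a compact set and away from $0$ and $1$. The second is a type B family with natural parameter $\chi(u)$, where $\chi$ is smooth and compactly supported. There $\bar q\le Ce^{C|y|}$ and $\underline q\ge ce^{-C|y|}$. Lemma C.1 applies in both cases.

**Lemma C.2** (Drawing a label). *For each target covariate $x$ we can draw a request $(\Psi,S)$ such that an exact measurement $\mathcal N(\Psi\theta,I)$ yields an exact label. The size $S$ is independent of $x$. Its law depends only on $R$, and on $\nu_0$ in type B. Moreover,*
$$\mathbb E[\Psi^\top\Psi\mid S,x]\preceq CS\int\Phi_0\otimes\Phi_0\,d\nu_0(\cdot\mid x).$$

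*Proof.* In type B, apply Lemma C.1 with $u=\langle\theta,\phi(x)\rangle$, and take $\Psi\theta=\sqrt M\,u$ and $S=M$.

In type A, let $L\ge1$ be geometric with success probability $p=e^{-2R}/4$. Draw $y_1,\dots,y_L$ independently from $\nu_0(\cdot\mid x)$, and put $f_i=\langle\theta,\Phi_0(x,y_i)\rangle$. With independent precisions $M_i$, Lemma C.1 supplies coins with success probabilities
$$\big(\tfrac12e^{f_i-R}-p\big)/(1-p)\in(0,1).$$
Output the first $y_i$ whose coin succeeds, or $y_L$ if none does. Each proposal, once reached, is accepted with probability $\frac12e^{f_i-R}$. This is exact rejection sampling.

Take $\Psi\theta=(\sqrt{M_i}f_i)_{i\le L}$ and $S=\sum_{i\le L}M_i$. Then $\mathbb ES^3\le\mathbb EL^3\,\mathbb EM^3$. The last claim holds because $L$ and the $M_i$ are independent of the proposals. ∎

**Lemma C.3** (Merging and splitting). *Fix a standard family. For all small $\varepsilon$, each of*
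$$(U,J)\sim\mathcal N(u,I)\otimes\pi^{\varepsilon u}\qquad\text{and}\qquad U'\sim\mathcal N\big(\sqrt{1+\varepsilon^2}\,u,\,I\big)$$
*can be converted exactly into the other, for all $\|u\|\le1$. The conversion uses one extra independent measurement of $u$. Its random precision $M\ge0$ satisfies $\mathbb EM\le C\varepsilon^{5/2}$ and $\mathbb EM^3<\infty$.*

*Proof.* The statistic $U+\varepsilon\xi_J$ is sufficient, so $(U,J)$ can be regenerated from it. Let $\varphi_v$ be the $\mathcal N(0,vI)$ density. The densities of this statistic and of $\sqrt{1+\varepsilon^2}\,U'$ are
$$\begin{aligned}
\alpha_u(s)&=e^{\langle u,s\rangle-\|u\|^2/2-a(\varepsilon u)}\sum_j\pi_j\varphi_1(s-\varepsilon\xi_j),\\
\beta_u(s)&=e^{\langle u,s\rangle-(1+\varepsilon^2)\|u\|^2/2}\,\varphi_{1+\varepsilon^2}(s).
\end{aligned}$$
We convert $\alpha_u$ into $\beta_u$. The same argument applies with their roles exchanged. All estimates below hold for $\|u\|\le2$, together with the $u$-derivatives of order at most $8$.

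Let $L=\log(1/\varepsilon)$. For $\|s\|\le L$, Taylor expansion shows that both $\alpha_0(s)$ and $\beta_0(s)$ equal
$$\varphi_1(s)\big[1+\tfrac12\varepsilon^2(\|s\|^2-d)+O(\varepsilon^3L^3)\big].$$
Also $a(\varepsilon u)=\varepsilon^2\|u\|^2/2+O(\varepsilon^3)$. Hence $\alpha_u/\beta_u=1+O(\varepsilon^3L^3)$ on this ball.

Given a draw from $\alpha_u$, keep it if its norm is at most $L$. Otherwise replace it by a uniform point of the unit ball. The replacement has probability $O(\varepsilon^3)$, and $\beta_u\ge c$ on the unit ball. So the resulting density $p_u$ satisfies $p_u/\beta_u=1+O(\varepsilon^3L^3)$ for $\|s\|\le L$, and it vanishes elsewhere.

Let $\eta=\varepsilon^{5/2}$ and $q_u=(\beta_u-(1-\eta)p_u)/\eta$. Then $q_u/\beta_u=1+o(1)$ on the ball and $q_u=\beta_u/\eta$ outside it. Thus $q_u$ is a probability density. Compose it with a smooth compactly supported map into $\{\|u\|\le2\}$ that fixes the unit ball.

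Let $w=1$ on $\{\|s\|\le L\}$ and $w=1/\eta$ elsewhere. The composed family has $\bar q\le Ce^{C\|s\|}\beta_0w$ and $\underline q\ge ce^{-C\|s\|}\beta_0w$. Both $\alpha_0$ and $\beta_0$ are at most $Ce^{-\|s\|^2/4}$. Hence
$$\int\bar q^4/\underline q^3\le C\int e^{C\|s\|-\|s\|^2/4}w(s)\,ds\le C,$$
uniformly in small $\varepsilon$.

With probability $1-\eta$, set $M=0$ and output the draw from $p_u$. With probability $\eta$, sample $q_u$ by Lemma C.1. The output has density $\beta_u$, and $\mathbb EM\le C\eta$. ∎

In all three lemmas the output is exact after averaging over the auxiliary precisions. We discard those after use.

## D. Turning labels into a Gaussian sample

**Proposition D.1.** *Fix a standard family and $\gamma\in(0,1)$. There are $\varepsilon\in(0,1)$ and $c,C>0$ with the following property. Let $(X_i,J_i)_{i\le n}$ be i.i.d., with $\|X_i\|\le1$, $J_i\mid X_i\sim\pi^{X_i\theta}$, $\|\theta\|\le\varepsilon$ and $n\ge C$. The law of $X$ may be unknown and may depend on $\theta$.*

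*Then we can produce a Gaussian sample with design $\varepsilon^{-1}\sqrt{1+\varepsilon^2}\,X$, size at least $cn$, error at most $C\|\theta\|^2$, and information at least $(1-\gamma)n\,\mathbb EX^\top X$.*

*Proof.* Choose $\varepsilon$ so that $\varepsilon^2\le\gamma/16$ and the merging precision of Lemma C.3 has $\mathbb EM\le\gamma\varepsilon^2/16$. Put $\lambda=(1-\gamma/4)\varepsilon^2$ and $\lambda'=(1-\gamma/2)\varepsilon^2$.

Divide the data into batches of sizes $k_0,k_1,\dots$, where $k_j=\lfloor(1+\lambda)k_{j-1}\rfloor$. Take the constant $k_0$ so large that $k_j\ge(1+\lambda')k_{j-1}$ for all $j$. On batch $j$ we build a Gaussian sample with the stated design and error $D_j$. On batch $0$ we use pure noise, so $D_0\le C\|\theta\|^2$.

For each point of batch $j\ge1$, draw $M$ and form the request
$$\Psi=(X,\sqrt M\,X)/\varepsilon,\qquad S=(1+M)/\varepsilon^2.$$
The cost of these requests is at most $\rho^2$ times the information of sample $j-1$, where
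$$\rho^2=\frac{(1+\lambda)(1+\mathbb EM)}{1+\varepsilon^2}<1.$$
Apply Proposition B.2 with this $\rho$ and with $\ell=\rho$. Include the fresh variables $(X,J,M)$ in $\mathcal G$; they are independent of sample $j-1$. Then merge each answer with its label $J$ by Lemma C.3, taking $u=X\theta/\varepsilon$. Exact answers would give an exact sample, so
$$\sqrt{D_j}\le\sqrt{\rho D_{j-1}}+C\|\theta\|.$$
Since $\rho<1$, we get $D_j\le C\|\theta\|^2$ for all $j$.

Let $j$ be the last complete batch. Then $n<\sum_{i\le j+1}k_i\le k_j(1+\varepsilon^2)^2/\lambda'$. Consequently
$$k_j\frac{1+\varepsilon^2}{\varepsilon^2}\ge\frac{1-\gamma/2}{1+\varepsilon^2}\,n\ge(1-\gamma)n.\qquad∎$$

## E. Proof of Theorem 4.1

### E.1. The imputer

We first construct a Gaussian sample for $\theta$ whose designs have norm at most $1$ and which satisfies
$$D\le C_1,\qquad\mathcal I+I\succeq c(n\Sigma+I),\tag{E.1}$$
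with $C_1\ge1$. If $n$ is bounded by a constant, a single observation with zero design suffices, because $\Sigma\preceq CI$. So assume $n$ is large.

*Step 1: weak bits.* Lemma A.2 with $K=2$ gives $n$ i.i.d. pairs $(v,b)$, with $v\in\mathbb H$, $\|v\|\le1$ and $\mathbb Ev\otimes v\succeq c\Sigma$. The sign $b$ has odds $e^{2\langle\theta,v\rangle}$. Let $\varepsilon$ come from Proposition D.1 for this family with $\gamma=1/2$, and put $\eta=\varepsilon e^{-4R}/2$. Transform each pair into $(v',b')$ as follows.

- If $b=-1$, output $v$ and a fair sign.
- If $b=+1$, output $(v,+1)$ with probability $\eta/2$.
- In the remaining case, output the vector $0$ and a sign with odds $1+\eta$.

Given $v'$, the odds of $b'$ are $1+\eta e^{2\langle\theta,v'\rangle}$. Its natural parameter is therefore $h(\langle\theta,v'\rangle)$, where
$$h(t)=\tfrac12\log(1+\eta e^{2t}).$$
The vector $v$ is kept with probability at least $1/(1+e^{2R})$, so $\mathbb Ev'\otimes v'\succeq c\Sigma$.

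*Step 2: linearization.* The function $h$ is analytic on the complex disc $|t|\le2R$, and $|h|\le\varepsilon/2$ there. Its Taylor coefficients thus satisfy $|h_k|\le\frac\varepsilon2(2R)^{-k}$. In $\bigoplus_{k\ge0}\mathbb H^{\otimes k}$ define
$$\Upsilon(v)=\big(2^{-(k+1)/2}v^{\otimes k}\big)_k,\qquad\vartheta=\big(2^{(k+1)/2}h_k\theta^{\otimes k}\big)_k.$$
Then $\|\Upsilon(v')\|\le1$, $\|\vartheta\|\le\varepsilon$ and $h(\langle\theta,v'\rangle)=\langle\vartheta,\Upsilon(v')\rangle$.

Apply Proposition D.1 to the first $\lfloor n/2\rfloor$ pairs. We obtain a Gaussian sample for $\vartheta$ with error at most $C$ and information at least $\frac12\lfloor n/2\rfloor\,\mathbb E\Upsilon(v')\otimes\Upsilon(v')$.

*Step 3: return to $\theta$.* Since $h'>0$ on $\mathbb R$, there is a smooth compactly supported $\chi$ that inverts $h$ on $[-R,R]$. Let $M$ be the precision that Lemma C.1 needs for the family $\mathcal N(\chi(u),1)$. On $k=\lfloor n/(12\,\mathbb EM)\rfloor$ unused vectors $v'$, form the requests $\sqrt M\,\Upsilon(v')$ with $S=M$.

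Proposition B.2 applies with $\rho=1$ and $\ell=1/2$. Feed its answers to the sampler. The result is a Gaussian sample for $\theta$ with design $v'$, size $k\ge cn$ and error at most $C$. This proves (E.1).

*Step 4: the target labels.* Form the requests of Lemma C.2 at the $N$ target covariates. By the definition of $n_{\rm eff}$ and (E.1), their cost is at most
$$CN\Sigma_0\preceq C_2\frac N{n_{\rm eff}}(\mathcal I+I).$$
Take $\gamma=1/2$, $\rho=\delta^2/(4C_1)$ and $\ell=C_2N/(\rho\,n_{\rm eff})$. If $N\le c\delta^4n_{\rm eff}$ with $c$ small enough, then $\ell\le1/2$, and Proposition B.2 gives
$$\sqrt{D'}\le\delta/2+CR\sqrt\ell\le\delta.$$
Convert the answers into labels by Lemma C.2. Data processing and Pinsker's inequality give $\operatorname{err}(T)\le\delta$. No step uses $\mathcal P$, $\mathcal Q$ or the value of $n_{\rm eff}$. ∎

### E.2. The lower bound

We may assume $n_{\rm eff}<\infty$. By its definition there is a vector $v$ with
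$$n\langle v,\Sigma v\rangle+\|v\|^2=R^2,\qquad V:=N\langle v,\Sigma_0v\rangle\ge\frac{R^2N}{2n_{\rm eff}}.$$
The claim is trivial if $V<1$, so assume $V\ge1$. Consider $\theta=sv$ for $s\in[0,1]$, and the statistic $G=\sum_j\langle v,\Phi_0(x_{0j},y_{0j})\rangle$. Under real labels, (A.1) shows that $G$ has variance at most $CV$, and that its mean increases in $s$ at rate at least $cV$.

Let $J=\lceil V^{1/3}\rceil$. By Chebyshev's inequality there are disjoint events $E_1,\dots,E_J$ such that $E_j$ has probability at least $1-CJ^2/V$ under real labels at $s=j/J$.

Let $P_j$ be the law of the pseudo-labeled sample at $s=j/J$, with density $p_j$. By (A.1), consecutive source laws have divergence at most $Cn\langle v,\Sigma v\rangle/J^2\le C/J^2$. Hence $\operatorname{TV}(P_j,P_{j+1})\le C/J$, and
$$\sum_jP_j(E_j)\le\int\max_jp_j\le1+\sum_{j<J}\operatorname{TV}(P_j,P_{j+1})\le C.$$
Some $j$ has $P_j(E_j)\le C/J$. Therefore
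$$\operatorname{err}(T)\ge1-CJ^2/V-C/J\ge1-CV^{-1/3}.\qquad∎$$

## F. Proofs for the exact exchange rate

### F.1. Proof of Proposition 4.3

Let $\eta$ be small in terms of $\gamma$. In this proof $O(\cdot)$ hides absolute constants, while $c$ and $C$ may depend on $\eta$. We may assume that $\|\theta\|$ is below any threshold depending on $\eta$, since the claim is otherwise trivial for large $C_\gamma$.

*Step 1: a budget.* Apply Lemma A.2 with $K=\lceil1/\eta\rceil$, and then Proposition D.1 with slack $\eta$. We obtain a Gaussian sample of size at least $cn$ and error at most $C\|\theta\|^2$. Its information is at least
$$(1-O(\eta))\,n\Sigma\succeq(1+\gamma/2)N\Sigma_0.$$
By Pinsker's inequality, we may treat it as exact at a total variation cost of $C\|\theta\|$.

Say that a family of requests has *price* $w$ if its cost is at most $wN\Sigma_0$. We answer such a family from a fresh fraction $(1+\eta)w/(1+\gamma/2)$ of the sample, rounded up, using Proposition B.2 with $\rho=1$.

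We shall describe a procedure that produces exact labels from exact answers. It invokes Proposition B.2 at most $C$ times, at a total price of $1+O(\eta)$. This proves the proposition, for two reasons. First, the sample suffices when $\eta$ is small and $n$ is large. Second, each invocation adds at most $C\|\theta\|$ in total variation when all earlier steps are exact, and these errors add. In each invocation, $\mathcal G$ contains the target covariates, the proposals and coins drawn so far, and the designs involved.

*Step 2: logistic coins.* Suppose the $N$ points carry i.i.d. vectors $\psi$ with $\|\psi\|\le1$ and $\mathbb E\psi\otimes\psi\preceq w\Sigma_0$. We show how to draw coins from a fixed two-point standard family, with parameter $\langle\theta,\psi\rangle$, at price $(1+O(\eta))w$.

Choose $\varepsilon$ so that the splitting precision of Lemma C.3 has $\mathbb EM\le\eta\varepsilon^2$. Splitting with $u=\langle\theta,\psi\rangle/\varepsilon$ consumes measurements of $\langle\theta,\psi\rangle$ of total precision
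$$\varepsilon^{-2}+1+M\varepsilon^{-2}.$$
It returns the coin and a conditionally independent measurement of precision $\varepsilon^{-2}$.

Divide the points into $\lceil1/(\eta\varepsilon^2)\rceil$ nearly equal batches of nonincreasing size, and process them in order. The measurements returned by one batch form a Gaussian sample with design $\psi/\varepsilon$. Proposition B.2, with $\rho=1$ and $\ell=1-\eta\varepsilon^2$, turns it into measurements of precision $\varepsilon^{-2}-\eta$ on the next batch.

We buy the remaining precision $1+\eta+M\varepsilon^{-2}$, whose mean is at most $1+2\eta$. For the first batch we also buy the precision $\varepsilon^{-2}-\eta$, at price at most $2\eta w$. The total price is at most $(1+4\eta)w$.

*Step 3: arbitrary labels.* Run rejection sampling in rounds $i=0,1,\dots$. Each unlabeled point draws a proposal $y\sim\nu_0(\cdot\mid x)$ and accepts it with probability $\eta e^f$, where $f=\langle\theta,\Phi_0(x,y)\rangle$. The features are centered, so $\int e^fd\nu_0\ge1$. Each point therefore reaches round $i$ with conditional probability at most $(1-\eta)^i$. Points already labeled make zero requests, which keeps the requests of each round i.i.d.

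We accept when either of two independent coins succeeds. The first has odds $\eta e^f$, and the second has success probability $\eta^2e^{2f}$. Both fail with probability
$$\frac{1-\eta^2e^{2f}}{1+\eta e^f}=1-\eta e^f,$$
as required. The prices are as follows.

- The first coin belongs to a standard family with parameter $f\sqrt\eta/(1+\eta)$. By Step 2, its price in round $i$ is $(1+O(\eta))\,\eta(1-\eta)^i$.
- For the second coin, with probability $10\eta^2$ we flip a coin of success probability $e^{2f}/10$ by Lemma C.1. Otherwise the coin fails. The price in round $i$ is $O(\eta^2)(1-\eta)^i$.
- Once $(1-\eta)^i\le\eta$, we label the remaining points by Lemma C.2 with $R=1$, at price $O(\eta)$.

The labels are exact, and the prices sum to $1+O(\eta)$. ∎

### F.2. Proof of Theorem 4.2

The normalization of Appendix A.1 preserves $r^*$. It also preserves relative compactness, because the closed convex hull of a compact set is compact.

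**The case $r<r^*$.** Here $\ker\Sigma\subseteq\ker\Sigma_0$. So both centered feature maps lie almost surely in $(\ker\Sigma)^\perp$. After projecting the features and $\theta$ onto this space, we may assume that $\Sigma$ is injective.

Fix $\eta>0$. Let $\Pi$ project onto finitely many leading eigenvectors of $\Sigma$. By compactness, we can take enough of them that $\|(I-\Pi)\Phi\|\le\eta$ and $\|(I-\Pi)\Phi_0\|\le\eta$ everywhere.

We first compute a pilot estimate. Let $\bar\Phi$ be the average feature of the first $n_1=\lceil\sqrt n\rceil$ source points, and put $m(\theta)=\mathbb E_\theta\Phi$. From a countable dense subset of the ball, choose $\hat\theta$ that minimizes $\|m(\hat\theta)-\bar\Phi\|$ up to $n_1^{-1/2}$. Then $\mathbb E\|m(\hat\theta)-m(\theta)\|\le3n_1^{-1/2}$. The derivative of $m$ is $\Sigma(\cdot)$, so (A.1) gives
$$c\langle\hat\theta-\theta,\Sigma(\hat\theta-\theta)\rangle\le\langle m(\hat\theta)-m(\theta),\hat\theta-\theta\rangle\le2R\|m(\hat\theta)-m(\theta)\|.$$
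Hence $\mathbb E\|\Pi(\hat\theta-\theta)\|\to0$, uniformly in $\theta$.

Condition on $\hat\theta$ and put $\Lambda=\eta\Pi+(I-\Pi)$. Rewrite both models using their laws at $\hat\theta$ as base measures, the features $\Lambda\Phi/(2\eta)$ and $\Lambda\Phi_0/(2\eta)$, and the parameter
$$\theta'=2\eta\Lambda^{-1}(\theta-\hat\theta),\qquad\|\theta'\|\le2\|\Pi(\theta-\hat\theta)\|+4\eta R.$$
The new models are of type A. Their Fisher operators at zero are $\Lambda\Sigma(\hat\theta)\Lambda/(4\eta^2)$ and $\Lambda\Sigma_0(\hat\theta)\Lambda/(4\eta^2)$.

Since $r<r^*$, Proposition 4.3 applies to the remaining $n-n_1$ source points for large $n$, with a $\gamma$ that depends only on $r$ and $r^*$. The error is at most $C_\gamma\mathbb E\|\theta'\|$. Thus
$$\limsup_n\,\inf_T\operatorname{err}(T)\le4C_\gamma R\eta.$$
Now let $\eta\to0$.

**The case $r>r^*$.** There are $\theta$ and $v$ with $r\langle v,\Sigma_0(\theta)v\rangle>\langle v,\Sigma(\theta)v\rangle$. By continuity we may take $\|\theta\|<R$. Compare the parameters $\theta$ and $\theta+v/\sqrt n$.

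Taylor expansion of the log-partition function shows that the Hellinger affinity of one source point is $1-\langle v,\Sigma(\theta)v\rangle/(8n)+O(n^{-3/2})$. The same expansion holds for the target. The affinities of the source sample and of the real target sample therefore tend to
$$e^{-\langle v,\Sigma(\theta)v\rangle/8}\qquad\text{and}\qquad e^{-r\langle v,\Sigma_0(\theta)v\rangle/8},$$
and the first limit is strictly larger.

The law of the target covariates does not depend on the parameter, and a Markov kernel cannot decrease affinity. So the pseudo-labeled samples have at least the source affinity. Affinity is uniformly continuous in total variation. Hence the error cannot tend to zero along any subsequence. ∎
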